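\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dW}{d_{\mathcal{W}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Cube-Root Rate of Optimal Transport Regression\\ via Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ghodrati and Panaretos that the Fr\'echet-least-squares estimator in distribution-on-distribution regression converges at rate $N^{-1/3}$. The proof uses no metric entropy, chaining or peeling. Cutting the monotone maps into level sets reduces the problem to the expected maximum of a random walk with negative drift, which is bounded by expanding a square. The argument yields an explicit risk bound for every $N$, does not require absolutely continuous covariates, and gives the rate under partial observation in a few more lines.
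\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

When each observation in a data set is a probability distribution, regression has to be formulated without a linear structure. Optimal transport offers two ways of doing so. One can fit a linear model between tangent spaces of the Wasserstein space \citep{chen2020}, or one can postulate that the response arises from the covariate through a monotone map, followed by a random monotone perturbation. The second model is due to \citet{gp2022a}. Their main theorem states that, from $N$ independent pairs of distributions, least squares recovers the map at rate $N^{-1/3}$. A minimax lower bound is the subject of \citet{gp2022b}.

The proof of \citet{gp2022a} rests on the general theory of $M$-estimation, and in particular on the bracketing entropy of the class of monotone functions. The recent multi-transport extension of \citet{chen2026} likewise owes its cube-root rate to the entropy of that class. For ordinary isotonic regression, more direct arguments are known. \citet{zhang2002} and \citet{cgs2015} work from the min--max formula for the estimator, and \citet{shang2026} gives an elementary derivation of sharp rates in the Gaussian sequence model. These results concern independent scalar responses at fixed design points, with the error measured at those points. In the transport model the design is random, each observation carries dependent noise along a whole interval, and the error is measured in a population norm.

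In this paper we prove the theorem from first principles. The idea is to subtract from the empirical process a small multiple of the $L^1$ distance to the true map. Both this penalty and the squared loss are integrals over levels. At a given level, a monotone map is described on the sample by one integer, and the symmetrised process is a random walk in that integer, to which the penalty gives a constant negative drift.

The individual ingredients are not new. Level sets have long been used in monotone estimation, through the inverse process \citep{groeneboom1985,durot2007}. Writing the squared loss as an integral over levels is an instance of the mixture representation of \citet{ehm2016}, which \citet{jordan2022} use to characterise isotonic fits. Symmetrising while retaining a negative term is the offset method of \citet{liang2015}, where that term is quadratic. The bound on the random walk, and its proof, go back to \citet{kingman1962}. Our contribution is to combine these through an $L^1$ offset, an argument which we have not seen elsewhere.

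\section{Background and Notation}

Let $\Omega$ be a compact interval. After an affine change of variable, which multiplies all distances by the same constant, we may and do take $\Omega=[0,1]$. Write $\mathcal{W}_2(\Omega)$ for the set of Borel probability measures on $\Omega$, $F_\mu^{-1}$ for the quantile function of $\mu$, and $T\#\mu$ for the image of $\mu$ under a map $T$. On the line, the Wasserstein distance is given by
$$\dW^2(\mu,\nu)=\int_0^1\big|F_\mu^{-1}(p)-F_\nu^{-1}(p)\big|^2\diff p;$$
see \citet{pz2020}. If $T$ is nondecreasing, then $T\circ F_\mu^{-1}$ is nondecreasing and has law $T\#\mu$ under Lebesgue measure on $(0,1)$, so it agrees almost everywhere with the quantile function of $T\#\mu$. Hence, for nondecreasing $S,T:\Omega\to\mathbb{R}$,
\begin{equation}\label{flat}
\dW^2(S\#\mu,T\#\mu)=\int_\Omega|S-T|^2\diff\mu .
\end{equation}
We denote by $\T$ the set of all nondecreasing maps $\Omega\to\Omega$. A \emph{random sign} takes the values $\pm1$ with probability $1/2$ each, and empty sums are zero.

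\section{Optimal Transport Regression}

\subsection{The Model and The Estimator}

We observe pairs $(\mu_i,\nu_i)$ in $\mathcal{W}_2(\Omega)\times\mathcal{W}_2(\Omega)$ related by
\begin{equation}\label{model}
\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i),\qquad i=1,\dots,N,
\end{equation}
where $T_0$ is the unknown regression map and the $T_{\epsilon_i}$ are error maps.

\begin{assumption}\label{assumption}
The map $T_0$ belongs to $\T$. The pairs $(\mu_i,T_{\epsilon_i})$ are independent copies of a pair $(\mu,T_\epsilon)$, where $T_\epsilon$ is a (jointly measurable) random map in $\T$, independent of $\mu$, with $\E\{T_\epsilon(x)\}=x$ for almost every $x\in\Omega$.
\end{assumption}

Let $Q(A)=\E\{\mu(A)\}$ be the mean covariate measure. The Fr\'echet-least-squares estimator $\hat T_N$ is any minimiser over $\T$ of
$$M_N(T)=\frac1{2N}\sum_{i=1}^N\dW^2(T\#\mu_i,\nu_i).$$
A minimiser exists: by Helly's selection theorem a minimising sequence has a pointwise convergent subsequence, and $M_N$ passes to the limit by \eqref{flat} and dominated convergence.

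\begin{remark}[The Original Assumptions]
\citet{gp2022a} assume in addition that $\mu$ is absolutely continuous, and they work with the nondecreasing maps that have a finite derivative $Q$-almost everywhere. Under their assumption this class is all of $\T$, by Lebesgue's differentiation theorem. Their setting is therefore a special case of the one above.
\end{remark}

\subsection{Rates under Full and Partial Observation}

The following statement contains Theorem 3.8 of \citet{gp2022a} (we use the numbering of the arXiv version). If a minimiser is not chosen measurably, expectations and probabilities involving it are to be read as outer ones.

\begin{theorem}\label{main}
Under model \eqref{model} and Assumption \ref{assumption}, for every $N\ge1$ there is a random variable $R_N\ge0$ with $\E R_N\le56\,N^{-2/3}$ such that
\begin{equation}\label{uniform}
\norm{T-T_0}_{L^2(Q)}^2\le4\{M_N(T)-M_N(T_0)\}+R_N\qquad\text{for all }T\in\T .
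\end{equation}
In particular,
$$\E\norm{\hat T_N-T_0}_{L^2(Q)}^2\le56\,N^{-2/3}\qquad\text{and}\qquad N^{1/3}\norm{\hat T_N-T_0}_{L^2(Q)}=O_P(1).$$
\end{theorem}

Since \eqref{uniform} holds for all $T$ at once, it also applies to approximate minimisers. Suppose that we only have proxies $\mu_i^n,\nu_i^n\in\mathcal{W}_2(\Omega)$, computed for instance from samples of size $n$. Let $\T_B\subset\T$ be a class of $B$-Lipschitz maps, and let $\hat T_{n,N}$ minimise over $\T_B$ the criterion
$$M_{n,N}(T)=\frac1{2N}\sum_{i=1}^N\dW^2(T\#\mu_i^n,\nu_i^n).$$

\begin{theorem}\label{partial}
Under model \eqref{model} and Assumption \ref{assumption}, suppose that $T_0\in\T_B$, and that $\E\dW(\mu_i^n,\mu_i)\le r_n^{-1}$ and $\E\dW(\nu_i^n,\nu_i)\le r_n^{-1}$ for all $i$. Then
$$\E\norm{\hat T_{n,N}-T_0}_{L^2(Q)}^2\le56\,N^{-2/3}+8(B+1)\,r_n^{-1}.$$
\end{theorem}

This gives the rate $N^{-1/3}+r_n^{-1/2}$ of \citet[Theorem 3.9]{gp2022a}. They define $\T_B$ by an almost everywhere bound on $T'$, which we read, as their proof does, as a Lipschitz condition.

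\subsection{Interpretation and Comparison of the Proofs}

The exponent $1/3$ comes from a single trade-off. An $L^1$ penalty of strength $\lambda$ is absorbed by the squared $L^2$ distance at a cost of order $\lambda^2$. In return it gives each random walk a drift of $-\lambda$, so that its maximum, divided by $N$, is of order $1/(N\lambda)$. The two terms balance at $\lambda=N^{-1/3}$.

The original proof imports three results from \citet{vw1996}: the bracketing entropy bound for monotone functions (2.7.5), a maximal inequality proved by chaining with brackets (3.4.2), and a rate theorem proved by peeling (3.2.5). It also uses the Gateaux derivative of the population criterion and a characterisation of Fr\'echet means. None of these is needed below. Nor do we use a formula for the estimator, a partition adapted to $T_0$, or a martingale inequality, as the direct arguments of \citet{zhang2002} and \citet{cgs2015} do. Apart from \eqref{flat}, the only auxiliary result is Lemma \ref{walk}, which we prove in full.

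\section{Proofs}

To prove Theorem \ref{main} we need the following form of the bound of \citet{kingman1962}. The first sentence of its proof is the usual contraction argument for random signs.

\begin{lemma}\label{walk}
Let $\sigma_1,\sigma_2,\dots$ be independent random signs, let $\lambda>0$, and let $a_1,\dots,a_m\in[-c,c]$. Then
$$\E\max_{0\le k\le m}\sum_{i=1}^k(\sigma_ia_i-\lambda)\le\frac{c^2+\lambda^2}{2\lambda}.$$
\end{lemma}

\begin{proof}
The left side is convex and even in each $a_i$, so it suffices to treat $a_i=c$ for all $i$. Call the maximum $W_m$. Splitting off the first step gives $0\le W_m\le W_{m+1}=\max(0,\,c\sigma_1-\lambda+W_m')$, where $W_m'$ is a copy of $W_m$ independent of $\sigma_1$. Therefore
$$\E W_m^2\le\E(c\sigma_1-\lambda+W_m')^2=\E W_m^2-2\lambda\,\E W_m+c^2+\lambda^2,$$
and we cancel $\E W_m^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\lambda=N^{-1/3}\le1$. For $T\in\T$ and $z=(x,y)$, define
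$$\ell_T(z)=\tfrac12\{T(x)-y\}^2-\tfrac12\{T_0(x)-y\}^2=\int_{T_0(x)}^{T(x)}(t-y)\diff t,\qquad g_T(z)=|T(x)-T_0(x)|,$$
and, for $s=\pm1$,
$$f_T^{s}=s(\ell_T-\lambda g_T)-\lambda g_T,\qquad\text{so that}\qquad f_T^{+}=\ell_T-2\lambda g_T,\quad f_T^{-}=-\ell_T .$$

\emph{Step 1: from measures to points.}
Take independent uniform variables $U_1,\dots,U_N$ on $(0,1)$, independent of the pairs $(\mu_i,T_{\epsilon_i})$, and set
$$X_i=F_{\mu_i}^{-1}(U_i),\qquad Y_i=T_{\epsilon_i}\{T_0(X_i)\},\qquad Z_i=(X_i,Y_i).$$
The $Z_i$ are i.i.d., and $X_i$ has law $Q$. Let $Z_1',\dots,Z_N'$ be further copies, independent of each other and of everything else. Write $\E_*$ for integration over the $U_i$ and $Z_i'$ only.

The function $x\mapsto\E\{T_\epsilon(x)\}$ is nondecreasing, takes values in $[0,1]$, and equals $x$ on a dense set, so it equals $x$ everywhere on $[0,1]$. Thus $\E(Y_i\mid X_i)=T_0(X_i)$. As $\ell_T$ is affine in $y$, this gives the first identity below, and \eqref{flat} gives the second:
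$$\E_*\ell_T(Z_i')=\tfrac12\E_*g_T^2(Z_i')=\tfrac12\norm{T-T_0}_{L^2(Q)}^2,\qquad\frac1N\sum_{i=1}^N\E_*\ell_T(Z_i)=M_N(T)-M_N(T_0).$$
Now let
$$V=\sup_{T\in\T}\sum_{i=1}^N\big\{f_T^+(Z_i')+f_T^-(Z_i)\big\}\ge0 .$$
(This supremum and those below are measurable, being unchanged when $T$ is restricted to step functions with rational values and jump points.) Since $\frac12g^2-2\lambda g\ge\frac14g^2-4\lambda^2$ for all real $g$, every $T\in\T$ satisfies
$$\frac{\E_*V}{N}\ge\tfrac14\norm{T-T_0}_{L^2(Q)}^2-4\lambda^2-\{M_N(T)-M_N(T_0)\}.$$
This is \eqref{uniform} with $R_N=16\lambda^2+4\E_*V/N$. It remains to bound $\E V$.

\emph{Step 2: symmetrisation.}
Let $\sigma_1,\dots,\sigma_N$ be independent random signs, independent of all the above. Exchanging $Z_i$ and $Z_i'$ whenever $\sigma_i=-1$ does not change the joint law of the $2N$ points. Hence
\begin{equation}\label{symm}
\E V=\E\sup_{T\in\T}\sum_{i=1}^N\big\{f_T^{\sigma_i}(Z_i')+f_T^{-\sigma_i}(Z_i)\big\}\le2\,\E\sup_{T\in\T}\sum_{i=1}^Nf_T^{\sigma_i}(Z_i).
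\end{equation}

\emph{Step 3: level sets.}
Condition on $Z_1,\dots,Z_N$ and relabel so that $X_1\le\dots\le X_N$; the $\sigma_i$ remain independent random signs. Let $k_T(t)$ be the number of indices $i$ with $T(X_i)\le t$, and put $k_0=k_{T_0}$. By monotonicity, $T(X_i)\le t$ if and only if $i\le k_T(t)$. From the definitions,
$$(\ell_T-\lambda g_T)(z)=\int_0^1\Big[(t-y-\lambda)\mathbf 1\{T_0(x)\le t<T(x)\}+(y-t-\lambda)\mathbf 1\{T(x)\le t<T_0(x)\}\Big]\diff t,$$
and $g_T(z)$ is the integral of the sum of the same two indicators. Therefore
\begin{align*}
\sum_{i=1}^Nf_T^{\sigma_i}(Z_i)=\int_0^1\bigg[&\sum_{k_0(t)<i\le k_T(t)}\big\{\sigma_i(t-Y_i-\lambda)-\lambda\big\}\\
&+\sum_{k_T(t)<i\le k_0(t)}\big\{\sigma_i(Y_i-t-\lambda)-\lambda\big\}\bigg]\diff t .
\end{align*}
Bound each of the two sums by its maximum over all values $0,\dots,N$ of $k_T(t)$. The result no longer depends on $T$. For fixed $t$, the two maxima are those of walks running to the right and to the left from the fixed index $k_0(t)$, and Lemma \ref{walk} applies to both with $c=2$. Each thus has conditional mean at most $5/(2\lambda)$. Integrating over $t$ and using \eqref{symm}, we obtain $\E V\le10/\lambda$, so that
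$$\E R_N\le16\lambda^2+\frac{40}{N\lambda}=56\,N^{-2/3}.$$
Finally, $M_N(\hat T_N)\le M_N(T_0)$, so \eqref{uniform} gives $\norm{\hat T_N-T_0}^2_{L^2(Q)}\le R_N$. The risk bound follows, and Markov's inequality gives the $O_P$ statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{partial}]
For $T\in\T_B$, the quantile formula gives $\dW(T\#\mu_i^n,T\#\mu_i)\le B\,\dW(\mu_i^n,\mu_i)$. We also have $\frac12|a^2-b^2|\le|a-b|$ for $a,b\in[0,1]$. By the triangle inequality,
$$\sup_{T\in\T_B}|M_{n,N}(T)-M_N(T)|\le\Delta:=\frac1N\sum_{i=1}^N\big\{B\,\dW(\mu_i^n,\mu_i)+\dW(\nu_i^n,\nu_i)\big\}.$$
Since $M_{n,N}(\hat T_{n,N})\le M_{n,N}(T_0)$, it follows that $M_N(\hat T_{n,N})-M_N(T_0)\le2\Delta$. Then \eqref{uniform} gives $\norm{\hat T_{n,N}-T_0}_{L^2(Q)}^2\le8\Delta+R_N$, and $\E\Delta\le(B+1)r_n^{-1}$.
\end{proof}

\end{document}
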